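# How Much Can Soft Decisions Gain? Bounds for All Binary Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard decisions are commonly said to cost at most about 3 dB over the additive white Gaussian noise (AWGN) channel. This paper asks whether that holds for every binary linear code under maximum-likelihood (ML) decoding. Firstly, we show that the equivocation with hard decisions is no larger than that with soft decisions once the signal-to-noise ratio (SNR) is multiplied by 2.03. The factor 2 suffices when the soft-decision $E_s/N_0$ is at most 6.5 dB, and no factor below 2 works at all SNRs. Consequently, the largest soft-decision gain of binary linear codes lies between 3.01 dB and 3.08 dB, both for decoding thresholds and in the limit of a vanishing target word-error probability. Secondly, we show that the factor 4 suffices for the word-error probability itself, at every length and every SNR. Both results need linearity. For arbitrary binary codes, the best factor for the equivocation is exactly 4, and no factor works for all word-error probabilities.

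## I. Introduction

The ML decoding error probability of a code can rarely be computed, so it is usually studied through bounds [1]. Ma, Liu and Bai [2] bounded the soft-decision error probability by way of hard decisions. Their conceptual decoder quantizes the received vector, lists the codewords near the result, and only then consults the real-valued outputs. Their analysis thus places one code on two channels: the AWGN channel with noise variance $\sigma^2$, and the binary symmetric channel (BSC) with crossover probability $Q(1/\sigma)$. We ask how far apart the performances on these two channels can be.

Put $a=1/\sigma$, so that $E_s/N_0=a^2/2$. Let $P_s(a)$ and $P_h(a)$ be the ML word-error probabilities with soft and with hard decisions. Let $H_s(a)$ and $H_h(a)$ be the corresponding equivocations, that is, the conditional entropies of a uniform codeword given the channel output. We seek factors $g$, independent of the code, such that

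$$H_h(\sqrt g\,a)\le H_s(a)\qquad\text{or}\qquad P_h(\sqrt g\,a)\le P_s(a).\tag{1}$$

The usual answer is 2 to 3 dB [3], [4]. It comes from capacities and random coding, and from the behavior of a fixed code as $a\to\infty$. Neither calculation covers an arbitrary code at a given SNR. The classical orderings of channels [5], [6] apply to nonlinear codes as well, and we shall see that the 3 dB rule is false for those.

Comparisons that exploit linearity were obtained by Hązła, Samorodnitsky and Sberlo [7], and recently sharpened by Hassani, Kudekar, Mondelli and Urbanke [8]. The latter is the closest earlier work. It places the performance of a linear code on any symmetric channel between its performances on two erasure channels. Applied to (1), it certifies a factor for the equivocation that tends to $\pi/(2\ln2)\approx2.27$ as $a\to0$. For the word-error probability, its factor diverges like $\sqrt{2\pi}/a$.

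We prove the following.

- For every binary linear code, the first inequality in (1) holds with $g=2.03$ for all $a$, and with $g=2$ for $a\le3$. No $g<2$ works for all $a$ (Theorem 1).
- For every binary linear code, the second inequality holds with $g=4$ for all $a$ (Theorem 2). To our knowledge, no finite factor was known.
- The largest gain of binary linear codes lies in $[2,2.03]$ for decoding thresholds, and also in the limit of a vanishing target error probability (Theorem 4).
- For arbitrary binary codes, the best factor is exactly 4 in the first inequality and is infinite in the second (Theorem 5).

Our starting point is the interpolation of [8], which deforms the BSC into an erasure channel. We stop it partway, at a channel that can be compared efficiently with the AWGN channel. For the word-error probability at low SNR this is not enough. There we use a second interpolation, which ends at the AWGN channel itself.

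**Structure:** Sec. II fixes the notation and recalls the result of [8] that we need. Sec. III treats the equivocation, and Sec. IV the word-error probability. Sec. V adapts the bounds to thresholds, small error probabilities and nonlinear codes. Sec. VI gives numerical comparisons, and Sec. VII concludes.

## II. Preliminaries

### A. Soft and Hard Decisions

Let $\mathcal C[n,k]$, $k\ge1$, be a binary linear code, and let $\mathcal S$ be its bipolar image under $s_i=1-2c_i$. Coordinates on which all codewords vanish affect nothing below and are deleted. After scaling, the received vector is $a\underline s+\underline w$, where $\underline w$ is standard Gaussian. The hard-decision receiver sees only its signs. Entropies are in nats, $\varphi$ is the standard normal density, and $Q$ is its tail.

The functions $P_s,P_h,H_s,H_h$ are continuous and non-increasing in $a$. For $0<\epsilon<1-1/|\mathcal C|$, let $a_s$ and $a_h$ be the least amplitudes at which $P_s$ and $P_h$ are at most $\epsilon$. The *soft-decision gain* is $G(\mathcal C,\epsilon)\triangleq(a_h/a_s)^2$. The $[2,1]$ repetition code has $P_s(a)=Q(\sqrt2a)$ and $P_h(a)=Q(a)$, so its gain is 2 for every $\epsilon<1/2$.

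The entropy of a distribution is at least minus the logarithm of its largest mass. Jensen's inequality therefore gives

$$-\ln\bigl(1-P_h(b)\bigr)\le H_h(b).\tag{2}$$

The hard-decision channel at amplitude $b$ has Bhattacharyya parameter $Z(b)\triangleq2\sqrt{Q(b)(1-Q(b))}$. By [9, 7.4.12],

$$Z(b)^2=e^{-b^2/2}\,\Theta(b^2/2),\qquad \Theta(\gamma)\triangleq e^{\gamma}\bigl(1-\operatorname{erf}^2\sqrt\gamma\bigr)=\frac4\pi\int_0^1\frac{e^{-\gamma t^2}}{1+t^2}\,dt.\tag{3}$$

Thus $\Theta(0)=1$, and $\ln\Theta$ is decreasing and convex. In particular, $Z(b)\le e^{-b^2/4}$.

### B. Symmetric Channels

We describe a symmetric channel by an even measure $\nu$ on $\mathbb R$ with $\int\cosh y\,\nu(dy)\le1$. On input $s=\pm1$, the output is a real number with sub-probability law $e^{sy}\nu(dy)$. With the remaining probability, the input is revealed. Thus $y$ is half the log-likelihood ratio, and $\nu(\mathbb R)$ is the Bhattacharyya parameter. Three examples are needed.

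- The AWGN channel at amplitude $a$ is $\nu^G_a=e^{-a^2/2}\mathcal N(0,a^2)$.
- For $z>0$ and $\lambda\ge0$ with $z\cosh\lambda\le1$, the channel $T(z,\lambda)$ has measure $\frac z2(\delta_\lambda+\delta_{-\lambda})$.
- The BSC with crossover probability $p$ is $\nu_r^B=T(1/\cosh r,\,r)$, where $\tanh r=1-2p$.

For hard decisions at amplitude $b$, the parameter $r=r(b)$ satisfies $r'(b)=2\varphi(b)/Z(b)^2\ge\sqrt{2/\pi}$. Hence

$$r(b)\ge\sqrt{2/\pi}\;b.\tag{4}$$

Let $E_\nu(\beta)$ be the equivocation of a single input symbol with mean $\beta\in[-1,1]$. Define

$$S_\nu(\beta)\triangleq\int\frac{\cosh y\;\nu(dy)}{\beta^2+(1-\beta^2)\cosh^2y},\qquad u_\nu(x)\triangleq\int e^{-|x+y|}\,\nu(dy).$$

**Lemma 1.** We have $E_\nu(\pm1)=0$ and $E_\nu''(\beta)=-S_\nu(\beta)/(1-\beta^2)$. Moreover, the following hold for any binary code, linear or not.

(a) If $E_\nu\le E_{\nu'}$, the equivocation of the code on $\nu$ is at most that on $\nu'$. The hypothesis is satisfied if $S_\nu\le S_{\nu'}$.

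(b) If $u_\nu\le u_{\nu'}$, the ML word-error probability on $\nu$ is at most that on $\nu'$.

*Proof:* We have

$$E_\nu(\beta)=-\int\sum_{s=\pm1}\frac{(1+s\beta)e^{sy}}2\,\ln\frac{(1+s\beta)e^{sy}}{2(\cosh y+\beta\sinh y)}\;\nu(dy).$$

Differentiating twice gives $-(1-\beta^2)^{-1}\int(\cosh y+\beta\sinh y)^{-1}\nu(dy)$. Averaging over $\pm y$ yields the stated formula. If $S_\nu\le S_{\nu'}$, then $E_{\nu'}-E_\nu$ is concave and vanishes at $\pm1$, so it is non-negative.

For (a) and (b), change the channel in one coordinate $i$ at a time. Let $\underline X$ be the input, $\underline Y$ the output, and $\underline Y'$ the outputs other than the $i$th. Then

$$H(\underline X|\underline Y)=H(X_i|\underline Y)+H(\underline X|X_i,\underline Y').$$

The last term does not involve channel $i$. The term $H(X_i|\underline Y)$ is an average of $E_\nu(\beta)$ over $\beta=\mathbf E[X_i|\underline Y']$. This proves (a).

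Now fix $\underline Y'$, and let $m_\pm$ be its largest joint density with a codeword having $s_i=\pm1$. Its contribution to the probability of correct decoding is

$$m_++m_--\int\min\{m_+e^y,\,m_-e^{-y}\}\,\nu(dy).$$

The integral is zero if $m_+m_-=0$, and otherwise equals $\sqrt{m_+m_-}\,u_\nu\bigl(\frac12\ln(m_+/m_-)\bigr)$. This proves (b). ∎

These criteria are classical. The conditions on $E$, $S$ and $u$ express the more capable, less noisy and degradation orders, respectively [5], [10]. The next result is the one we take from [8].

**Lemma 2 ([8]).** Let $z\cosh\lambda\le1$. For every binary linear code, the equivocation and the ML word-error probability on a BSC with Bhattacharyya parameter at most $z$ are no larger than on $T(z,\lambda)$.

Indeed, Lemmas 1 and 2 of [8] show that Arimoto's conditional entropy of each order $\alpha\in(1,\infty)$ on $T(z,\lambda)$ does not decrease as $\lambda$ decreases from $\operatorname{arccosh}(1/z)$ with $z$ fixed. The limits $\alpha\to1$ and $\alpha\to\infty$ give the statement for the BSC with parameter $z$. Smaller parameters follow by degradation.

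## III. Bounds on the Equivocation

The choice $\lambda=0$ in Lemma 2 is the erasure channel. The following proposition selects $\lambda$ to suit the channel with which the BSC is compared.

**Proposition 1.** Let $\nu\ne0$ be a symmetric channel, and let $f>0$ be a function for which

$$I_1=\int f\cosh y\,d\nu,\qquad I_2=\int f^2\cosh y\,d\nu,\qquad I_3=\int f^2\cosh^3y\,d\nu$$

are finite. If $Z(b)\le I_1^2/\sqrt{I_2I_3}$, then for every binary linear code $H_h(b)$ is at most the equivocation on $\nu$.

*Proof:* Put $z=I_1^2/\sqrt{I_2I_3}$, and define $\lambda\ge0$ by $\cosh^2\lambda=I_3/I_2$. The Cauchy–Schwarz inequality gives $z\cosh\lambda=I_1^2/I_2\le1$, so $T(z,\lambda)$ is a channel. The same inequality gives, for every $\beta$,

$$S_\nu(\beta)\ge\frac{I_1^2}{\beta^2I_2+(1-\beta^2)I_3}=\frac{z\cosh\lambda}{\beta^2+(1-\beta^2)\cosh^2\lambda}=S_{T(z,\lambda)}(\beta).$$

Apply Lemma 2 and then Lemma 1(a). ∎

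For $\nu=\nu_a^G$, write $\gamma=a^2$ and take $f(y)=\exp\bigl(-\frac{1-\theta}{4\theta\gamma}y^2\bigr)$ with $0<\theta\le1$. The integrals are Gaussian:

$$I_1=e^{-\gamma/2}\sqrt{\tfrac{2\theta}{1+\theta}}\;e^{\theta\gamma/(1+\theta)},\qquad I_2=e^{-\gamma/2}\sqrt\theta\,e^{\theta\gamma/2},\qquad I_3=I_2\,\frac{3+e^{4\theta\gamma}}4.$$

Therefore $H_h(b)\le H_s(a)$ holds whenever, for some $\theta$,

$$e^\gamma Z(b)^2\le\Psi_\theta(\gamma)\triangleq\frac{16\theta}{(1+\theta)^2}\cdot\frac{\exp\bigl(\frac{\theta(3-\theta)}{1+\theta}\gamma\bigr)}{3+e^{4\theta\gamma}}.\tag{5}$$

**Theorem 1.** For every binary linear code,

$$H_h(\sqrt2\,a)\le H_s(a)\quad(0<a\le3),\qquad\qquad H_h(\sqrt{2.03}\,a)\le H_s(a)\quad(a>0).$$

In the second inequality, 2.03 cannot be replaced by any number below 2.

*Proof:* For $b=\sqrt2a$, condition (5) reads $\Theta(\gamma)\le\Psi_\theta(\gamma)$. For fixed $\theta$, the function $\ln\Psi_\theta$ is concave, while $\ln\Theta$ is convex. The condition therefore holds on an interval as soon as it holds at both ends. Table I covers $0\le a\le3$ in this way. Its values of $\Psi_\theta$ are rounded down and those of $\Theta$ are rounded up.

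**Table I. Endpoint values for the proof of Theorem 1**

| range of $a$ | $\theta$ | $\Theta$, left end | $\Psi_\theta$, left end | $\Theta$, right end | $\Psi_\theta$, right end |
|---|---|---|---|---|---|
| $[0,\,0.4]$ | 1 | 1 | 1 | 0.9582 | 0.9586 |
| $[0.4,\,0.8]$ | 3/5 | 0.9582 | 0.9692 | 0.8521 | 0.8724 |
| $[0.8,\,1.4]$ | 1/3 | 0.8521 | 0.8595 | 0.6614 | 0.6657 |
| $[1.4,\,2]$ | 1/5 | 0.6614 | 0.7113 | 0.5097 | 0.5219 |
| $[2,\,2.5]$ | 1/9 | 0.5097 | 0.5128 | 0.4216 | 0.4590 |
| $[2.5,\,3]$ | 1/11 | 0.4216 | 0.4376 | 0.3581 | 0.3686 |

It remains to treat $\gamma\ge9$ with $b^2=2.03\gamma$. Take $\theta=1/\gamma$. Since $2\ln(1+1/\gamma)\le2/\gamma\le2.23/(\gamma+1)$,

$$\Psi_{1/\gamma}(\gamma)=\frac{16e^3}{3+e^4}\cdot\frac{\gamma\,e^{-4/(\gamma+1)}}{(\gamma+1)^2}\ge\frac{5.579}{\gamma}\,e^{-6.23/(\gamma+1)}.$$

From $Z(b)^2\le4Q(b)\le4\varphi(b)/b$ we get $e^\gamma Z(b)^2\le1.121\,\gamma^{-1/2}e^{-0.015\gamma}$. Hence (5) follows from

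$$1.604+0.015\gamma-\tfrac12\ln\gamma-\frac{6.23}{\gamma+1}\ge0.$$

The left side exceeds 0.017 at $\gamma=9$. For $\gamma\ge9$, its derivative is at least $0.015-0.5/\gamma+5/\gamma^2$. This quadratic in $1/\gamma$ has negative discriminant and is therefore positive.

For the last claim, take the $[2,1]$ repetition code. By (2), $H_h(b)\ge Q(b)$. The equivocation of a fair bit is at most $\ln2$ times the Bhattacharyya parameter, so $H_s(a)\le e^{-a^2}$. If $g<2$, then $Q(\sqrt g\,a)>e^{-a^2}$ for large $a$. ∎

## IV. Bounds on the Word-Error Probability

### A. Moderate and High SNRs

**Proposition 2.** For every binary linear code, $P_h(b)\le P_s(a)$ holds whenever, for some $t\ge0$,

$$Z(b)\le z_t(a)\triangleq\frac{Q(a-t)+e^{2at}Q(a+t)}{\cosh(at)}.\tag{6}$$

*Proof:* Write $u_a$ for $u_{\nu_a^G}$. Direct integration gives

$$u_a(x)=e^{-x}Q(a-x/a)+e^xQ(a+x/a).\tag{7}$$

For $x\ge0$ and any even $\nu$,

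$$u_\nu(x)=\int e^{-\max\{x,|y|\}}\cosh\bigl(\min\{x,|y|\}\bigr)\,\nu(dy).$$

It follows that $u_\nu(x)/\cosh x$ is non-increasing, and that $e^xu_\nu(x)$ is non-decreasing and at most 1.

Put $\lambda=at$ and $z=z_t(a)$. Then $z\cosh\lambda=e^\lambda u_a(\lambda)\le1$, so $T=T(z,\lambda)$ is a channel, and $u_T(\lambda)=u_a(\lambda)$. The function $u_T(x)/\cosh x$ is constant on $[0,\lambda]$, and $e^xu_T(x)$ is constant on $[\lambda,\infty)$. Hence $u_T\le u_a$ on $[0,\infty)$, and everywhere by evenness. Apply Lemma 2 and then Lemma 1(b). ∎

**Lemma 3.** If $a\ge0.35$, then $Z(2a)\le z_1(a)$.

*Proof:* The ratio $R(x)=Q(x)/\varphi(x)=\int_0^\infty e^{-xv-v^2/2}dv$ is log-convex, and

$$z_1(a)=\frac{\varphi(a-1)\,[R(a-1)+R(a+1)]}{\cosh a}.$$

Since $(\ln\cosh)''\le1$, the function $\ln z_1(a)+ca^2$ is convex for every $c\ge1$. It vanishes at $a=0$, so once it is non-negative at a positive point, it remains so. We have

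$$z_1(0.55)>0.740>e^{-0.55^2},\qquad z_1(0.35)>0.866>e^{-1.2\cdot0.35^2}.$$

For $a\ge0.55$, this gives $z_1(a)\ge e^{-a^2}\ge Z(2a)$.

Convexity and $\Theta(0.64)\le0.8521$ give $\ln\Theta(\gamma)\le-0.2\gamma$ on $[0,0.64]$. For $0.35\le a\le0.55$, (3) then yields $Z(2a)\le e^{-1.2a^2}\le z_1(a)$. ∎

### B. A Geometrical Property of Linear Codes

For $\underline y\in\mathbb R^n$, define the best correlation and the reliability of coordinate $i$ by

$$M(\underline y)\triangleq\max_{\underline s\in\mathcal S}\langle\underline s,\underline y\rangle,\qquad L_i\triangleq\frac12\Bigl(\max_{\underline s\in\mathcal S:\,s_i=1}\langle\underline s,\underline y\rangle-\max_{\underline s\in\mathcal S:\,s_i=-1}\langle\underline s,\underline y\rangle\Bigr).$$

**Lemma 4.** Let $\chi$ be odd, continuous and increasing, with $\chi(\infty)=1$. For every binary linear code and every $\underline y$,

$$M(\underline y)\ge\sum_iy_i\,\chi(L_i).\tag{8}$$

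*Proof:* Fix $t\ge0$ and a maximizing codeword $\hat{\underline c}$. Let $\mathcal D$ be the subcode spanned by the differences $\underline c-\hat{\underline c}$, where $\underline c$ ranges over the codewords with correlation at least $M(\underline y)-2t$. The support of $\mathcal D$ is exactly $\{i:|L_i|\le t\}$.

Over the coset $\hat{\underline c}+\mathcal D$, each coordinate in this support takes both values equally often. Every other coordinate has the constant bipolar value $\operatorname{sgn}L_i$. The average correlation over the coset cannot exceed the maximum, so

$$M(\underline y)\ge\sum_{i:\,|L_i|>t}y_i\operatorname{sgn}L_i.$$

Averaging over a random $t\ge0$ with distribution function $\chi$ gives (8). ∎

**Remark.** Lemma 4 is an analogue, for maxima, of the correlation inequality [8, (6)]. The freedom to choose $\chi$ on the scale of the noise is what we use next.

### C. Low SNRs

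Consider the channel $\nu=(1-\tau)\nu_r^B+\tau\nu_r^G$, where $0\le\tau\le1$. Each symbol passes through an AWGN channel with probability $\tau$ and through a BSC otherwise. No symbol is revealed, so the probability of correct ML decoding is

$$F(\tau,r)=2^{-k}\int e^{M(\underline y)}\,\nu^{\otimes n}(d\underline y).$$

**Lemma 5.** For every binary linear code and $0<r\le0.56$, we have $r\,\partial_rF\ge2.2\,\partial_\tau F$.

*Proof:* Let $v_i+x_i$ and $v_i-x_i$ be the maxima of $\sum_{j\ne i}s_jy_j$ over the codewords with $s_i=1$ and $s_i=-1$. They do not depend on $y_i$, and

$$M(\underline y)=v_i+|x_i+y_i|,\qquad L_i=x_i+y_i.$$

Define a positive measure $\mu$ on $\mathbb R$ by

$$\int f\,d\mu=2^{-k}\sum_i\int e^{v_i}f(x_i)\,d\nu^{\otimes(n-1)}.$$

The Gaussian tails of $\nu$ justify all differentiations below.

*The derivative in $\tau$.* We have $e^{|L|}=2\cosh L-e^{-|L|}$, and both $\nu_r^B$ and $\nu_r^G$ integrate $\cosh(x+y)$ to $\cosh x$. Hence

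$$\partial_\tau F=\int\Delta\,d\mu,\qquad\Delta\triangleq u_{\nu_r^B}-u_{\nu_r^G}.\tag{9}$$

*The derivative in $r$.* Substitute $\underline y=r\underline w$, so that $M(\underline y)=rM(\underline w)$. The only other dependence on $r$ is through the masses $1/\cosh r$ and $e^{-r^2/2}$ of the two components. Thus

$$r\,\partial_rF=2^{-k}\int e^{M(\underline y)}\Bigl(M(\underline y)-\sum_i\kappa(y_i)\Bigr)\nu^{\otimes n}(d\underline y),$$

where $\kappa=r\tanh r$ at the atoms $\pm r$, and $\kappa=r^2$ elsewhere. Apply Lemma 4 with

$$\chi(L)=\operatorname{sgn}(L)\bigl(1-2e^{-|L|}Q(|L|/r)\bigr),$$

and put $\psi(L)=e^{|L|}\chi(L)=\operatorname{sgn}(L)(e^{|L|}-1)+1-2Q(L/r)$. We obtain

$$r\,\partial_rF\ge\int\bigl[(1-\tau)K_B+\tau K_G\bigr]d\mu,\tag{10}$$

where $K_B(x)$ and $K_G(x)$ are the integrals of $y\,\psi(x+y)-\kappa(y)e^{|x+y|}$ against $\nu_r^B(dy)$ and $\nu_r^G(dy)$.

By (9) and (10), it suffices to prove that $K_B\ge2.2\Delta$ and $K_G\ge2.2\Delta$. All three functions are even, so let $x=r\xi$ with $\xi\ge0$.

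*The three functions.* Since $\psi'(L)=e^{|L|}+(2/r)\varphi(L/r)$, Gaussian integration by parts gives

$$K_G=r\,e^{-r^2/2}\,e^{-\xi^2/4}/\sqrt\pi.$$

With $D(\xi)=Q(\xi-1)-Q(\xi+1)$, evaluation at the two atoms gives

$$K_B=\frac r{\cosh r}\Bigl[D(\xi)-\Bigl(1-\frac{\cosh x}{\cosh r}\Bigr)_+\Bigr].$$

By (7), $\partial_ru_r(x)=-2e^{-r^2/2}\varphi(x/r)$, and $u_r(x)\to e^{-x}$ as $r\to0$. Therefore

$$e^{-x}-u_r(x)\le2\int_0^r\varphi(x/v)\,dv=rU(\xi),\qquad U(\xi)\triangleq2\bigl(\varphi(\xi)-\xi Q(\xi)\bigr).$$

We also have $e^{-x}-u_{\nu_r^B}(x)=\sinh\bigl((r-x)_+\bigr)/\cosh r$.

For $r\le0.56$, we have $0.85\le e^{-r^2/2}\le1/\cosh r$. For $x\le r$, we have $1-\cosh x/\cosh r\le(r-x)\tanh r\le0.32(1-\xi)$. The function $D$ is positive and decreasing on $[0,\infty)$, with $D(1)>0.477$. Consequently,

$$\frac\Delta r\le U(\xi)-0.85(1-\xi)_+,\qquad\frac{K_G}r\ge\frac{0.85\,e^{-\xi^2/4}}{\sqrt\pi},\qquad\frac{K_B}r\ge0.85\bigl[D(\xi)-0.32(1-\xi)_+\bigr].\tag{11}$$

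At $\xi=1$, we have $2.2\,U(1)<0.367$, while the last two bounds exceed $0.373$ and $0.405$.

*Case 1: $\xi\ge1$.* The ratio $U(\xi)/\varphi(\xi)=2\int_0^\infty ve^{-\xi v-v^2/2}dv$ decreases in $\xi$. The ratios $e^{-\xi^2/4}/\varphi(\xi)$ and $D(\xi)/\varphi(\xi)=\int_{-1}^1e^{-v^2/2}\cosh(\xi v)\,dv$ increase. The inequalities at $\xi=1$ therefore persist.

*Case 2: $\xi\le1$.* The first bound in (11) is convex on $[0,1]$. It is negative at 0, since $U(0)<0.8$. Hence $2.2\Delta/r\le0.367\xi$. On the other hand, $K_G/r\ge0.373$ and

$$K_B/r\ge0.85\,[0.477-0.32(1-\xi)]\ge0.405\,\xi.$$

This completes the proof. ∎

**Theorem 2.** For every binary linear code and every $a>0$,

$$P_h(2a)\le P_s(a).$$

Thus $G(\mathcal C,\epsilon)\le4$ for every $0<\epsilon<1-2^{-k}$.

*Proof:* For $a\ge0.35$, combine Proposition 2 with Lemma 3.

For $a<0.35$, let $r_\tau=a\,e^{(1-\tau)/2.2}$. Then $r_\tau\le r_0<1.576a<0.56$. By Lemma 5,

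$$\frac d{d\tau}F(\tau,r_\tau)=\partial_\tau F-\frac{r_\tau}{2.2}\,\partial_rF\le0.$$

Hence $F(0,r_0)\ge F(1,a)=1-P_s(a)$. By (4), hard decisions at amplitude $2a$ form a BSC with $r(2a)\ge1.595a>r_0$. Therefore $1-P_h(2a)\ge F(0,r_0)$. ∎

**Remark.** Letting $a\to0$ in Theorem 2 gives $\mathbf EM(\underline w)\le\sqrt{8/\pi}\,\mathbf EM(\underline\varepsilon)$, where $\underline w$ is standard Gaussian and $\underline\varepsilon$ consists of independent fair signs. With an unspecified constant, this is a case of the Marcus–Pisier comparison of Gaussian and Rademacher random Fourier series [11].

## V. Adaptations of the Bounds

### A. Thresholds and Small Error Probabilities

To carry Theorem 1 over to error probabilities, we need a substitute for Fano's inequality that does not involve the size of the code. We use Talagrand's transportation inequality [12]. It states that a law with relative entropy $\ell$ with respect to a Gaussian of identity covariance can be coupled to that Gaussian with mean squared distance at most $2\ell$. The idea of applying such inequalities to a conditioned measure is due to Marton [13].

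**Lemma 6.** For every binary linear code and all $a,\eta>0$,

$$H_s\bigl((1+\eta)a\bigr)\le\Bigl(2+\frac1\eta\Bigr)\ln\frac1{1-P_s(a)}.$$

*Proof:* Assume that the all-zero codeword is sent, so that $\underline y=a\underline1+\underline w$. Regard codewords as real vectors with entries 0 and 1. The likelihood ratio of $\underline c$ to the all-zero codeword is $e^{-2a\langle\underline c,\underline y\rangle}$, and the Voronoi region is the cone

$$V=\{\underline y:\langle\underline c,\underline y\rangle\ge0\text{ for all }\underline c\in\mathcal C\}.$$

Put $\ell=-\ln\Pr\{\underline y\in V\}=-\ln(1-P_s(a))$. Let $\underline y'$ have the law of $\underline y$ conditioned on $V$, coupled so that $\mathbf E\|\underline y-\underline y'\|^2\le2\ell$.

By symmetry, deciding for $\underline0$ when $\underline c$ is sent is as likely as deciding for $\underline c$ when $\underline0$ is sent. These probabilities sum to 1 over $\underline c$, so

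$$\mathbf E\sum_{\underline c}e^{-2a\langle\underline c,\underline y'\rangle}=e^\ell.\tag{12}$$

At amplitude $b=(1+\eta)a$, the received vector is $\underline y+\eta a\underline1$. For a codeword of weight $d$, using $\langle\underline c,\underline y'\rangle\ge0$,

$$\begin{aligned}-2b\langle\underline c,\underline y+\eta a\underline1\rangle&\le-2a\langle\underline c,\underline y'\rangle+2b\bigl(\sqrt d\,\|\underline y-\underline y'\|-\eta ad\bigr)\\&\le-2a\langle\underline c,\underline y'\rangle+\frac{1+\eta}{2\eta}\|\underline y-\underline y'\|^2.\end{aligned}$$

Insert this into $H_s(b)=\mathbf E\ln\sum_{\underline c}e^{-2b\langle\underline c,\underline y+\eta a\underline1\rangle}$. Jensen's inequality and (12) give $H_s(b)\le\ell+(1+1/\eta)\ell$. ∎

**Theorem 3.** For every binary linear code and all $a,\eta>0$,

$$P_h\bigl(\sqrt{2.03}\,(1+\eta)a\bigr)\le\Bigl(2+\frac1\eta\Bigr)P_s(a).$$

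If $(1+\eta)a\le3$, then 2.03 may be replaced by 2.

*Proof:* By (2), Theorem 1 and Lemma 6, the left side is at most $1-(1-P_s(a))^{2+1/\eta}$. Apply Bernoulli's inequality. ∎

For a sequence of codes, define the threshold $a_s^*$ as the infimum of the amplitudes $a$ at which $P_s(a)\to0$. Define $a_h^*$ in the same way.

**Theorem 4.**

(a) Every sequence of binary linear codes satisfies $a_h^*\le\sqrt{2.03}\,a_s^*$. If $a_s^*<3$, then $a_h^*\le\sqrt2\,a_s^*$. For every $g<2$, some sequence has $a_h^*>\sqrt g\,a_s^*$.

(b) Let $\epsilon=Q(q)$ with $q\ge1$. With the supremum taken over binary linear codes of all lengths,

$$2\le\sup_{\mathcal C}G(\mathcal C,\epsilon)\le2.03\Bigl(1+\frac{\ln(2+q^2)}{q^2}\Bigr)^4.$$

*Proof:* (a) The upper bounds follow from Theorem 3 by taking $a$ close to $a_s^*$ and $\eta$ small.

For the lower bound, send each bit of an outer linear code twice. With soft decisions at amplitude $a$, the outer code sees a symmetric channel with Bhattacharyya parameter $e^{-a^2}$. Its capacity is therefore at least $1-e^{-a^2}$ bits. For large $a$, there are outer linear codes with rates tending to $1-2e^{-a^2}$ and $a_s^*\le a$.

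With hard decisions at amplitude $b$, the two copies disagree with probability at least $Q(b)$, and they then carry no information. The capacity is at most $1-Q(b)$ bits. Hence $Q(a_h^*)\le2e^{-a^2}$, which gives $a_h^*\ge(\sqrt2-o(1))a$ as $a\to\infty$.

(b) The repetition code gives the lower bound. For the upper bound, let $a=a_s$, so that $P_s(a)=Q(q)$. We use a standard dilation argument, as in [14], [15].

The convex set $K=V-a\underline1$ contains the ball of radius $a\sqrt{d_{\min}}$ about the origin. This radius is at least $q$, since $P_s(a)\ge Q(a\sqrt{d_{\min}})$. Hence $V-(1+\eta)a\underline1=K+\eta K$ contains the $\eta q$-neighborhood of $K$. By the Gaussian isoperimetric inequality [16], the $\delta$-neighborhood of a set of standard Gaussian measure $1-Q(q)$ has measure at least $1-Q(q+\delta)$. Thus

$$P_s\bigl((1+\eta)a\bigr)\le Q\bigl((1+\eta)q\bigr)\le\epsilon\,e^{-\eta q^2}.$$

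Take $\eta=\ln(2+q^2)/q^2$, so that $e^{\eta q^2}=2+q^2\ge2+1/\eta$. Theorem 3, applied at amplitude $(1+\eta)a$, gives $P_h\bigl(\sqrt{2.03}\,(1+\eta)^2a\bigr)\le\epsilon$. ∎

### B. Nonlinear Codes

**Theorem 5.** Every binary code satisfies $H_h(2a)\le H_s(a)$ for all $a>0$, and the SNR factor 4 cannot be reduced. For the code $\mathcal P_n$ consisting of the $n$ words of weight one,

$$\liminf_{n\to\infty}G(\mathcal P_n,\epsilon)\ge4\quad\text{for each }\epsilon\in(0,1),\qquad\qquad\lim_{n\to\infty}\sup_\epsilon G(\mathcal P_n,\epsilon)=\infty.$$

*Proof:* Let $J=E_{\nu_a^G}-E_{\nu_r^B}$, where $r=r(b)$. Put $t=\beta^2/(1-\beta^2)$, $c=\cosh^2r$ and $C=\cosh^2y$. Let $\mathbf E$ refer to the probability measure $\cosh y\,\nu_a^G(dy)$. Then

$$(t+c)\Bigl(\frac{S_{\nu_a^G}(\beta)}{S_{\nu_r^B}(\beta)}-1\Bigr)=\mathbf E\Bigl[c-C+\frac{(c-C)^2}{t+C}\Bigr],$$

which decreases in $t$. By Lemma 1, there is therefore $\beta_0\in[0,1]$ such that the even function $J$ is concave on $[-\beta_0,\beta_0]$ and convex on $[\beta_0,1]$. Since $J(1)=0$, it follows that $J\ge0$ provided that $J'(1^-)\le0$.

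As $\beta\to1$, the mutual information of one symbol is asymptotic to $(1-\beta)/2$ times the relative entropy between the two output laws. With $\rho=1-2Q(b)$, the condition $J'(1^-)\le0$ thus reads

$$\rho\ln\frac{1+\rho}{1-\rho}\ge2a^2.\tag{13}$$

Comparing power series shows that the left side is at least $-\ln(1-\rho^2)=-\ln Z(b)^2\ge b^2/2$. So (13) holds for $b=2a$, and Lemma 1(a) gives the first claim.

Now consider $\mathcal P_n$. Taking likelihood ratios with respect to the all-zero word gives

$$n\bigl(1-P_s(a)\bigr)=\mathbf E\exp\bigl(2a\max_jw_j-2a^2\bigr),\qquad n\bigl(1-P_h(b)\bigr)\le\frac{1-Q(b)}{Q(b)}.\tag{14}$$

Let $m=\sqrt{2\ln n}$ and $0<\delta<1$. At $b=(1-\delta)m$, we have $nQ(b)\to\infty$. Hence $P_h(b)\to1$, and $H_h(b)\to\infty$ by (2). At $a=(1+\delta)m/2$,

$$P_s(a)=\Pr\Bigl\{\max_{j\ge2}w_j>w_1+2a\Bigr\}\le Q(\delta m/2)+nQ\bigl((1+\delta/2)m\bigr)\le2n^{-\delta^2/4},$$

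so $H_s(a)\to0$ by Fano's inequality. As $\delta\to0$, the ratio $(b/a)^2$ tends to 4. This proves the optimality of the factor 4 and the bound for fixed $\epsilon$.

Finally, fix $n$ and let $\epsilon\to1-1/n$, so that $a_s\to0$. For small $a$ and $b$, the right sides of (14) are $1+2a\,\mathbf E\max_jw_j+o(a)$ and $1+\sqrt{8/\pi}\,b+o(b)$. Hence

$$\sup_\epsilon G(\mathcal P_n,\epsilon)\ge\frac\pi2\bigl(\mathbf E\max_jw_j\bigr)^2\sim\pi\ln n.$$

This completes the proof. ∎

## VI. Numerical Results

Table II lists the approximate factors $g=(b/a)^2$ that the various criteria certify for all binary linear codes at a given soft-decision SNR. It is not used in any proof.

The two erasure criteria follow from [8, Theorem 1]. They are $Z(b)\le1-\mathrm{cap}(a)$ for the equivocation, where $\mathrm{cap}(a)$ is the soft-decision capacity in bits, and $Z(b)\le2Q(a)$ for the word-error probability. From left to right, we used $\theta=2/3,\ 3/8,\ 1/5,\ 3/20,\ 1/11$ in (5), and $t=1,\ 0.7,\ 0.6,\ 0.5,\ 0.5$ in (6).

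**Table II. Certified SNR factors**

| $a$ | 0.5 | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| $E_s/N_0$ (dB) | −9.0 | −3.0 | 0.5 | 3.0 | 6.5 |
| equivocation, erasure criterion | 2.22 | 2.15 | 2.11 | 2.09 | 2.08 |
| equivocation, more capable order (13) | 1.65 | 1.91 | 2.40 | 2.89 | 3.41 |
| equivocation, criterion (5) | 1.71 | 1.84 | 1.92 | 1.95 | 1.99 |
| word error, erasure criterion | 6.20 | 3.79 | 3.04 | 2.69 | 2.38 |
| word error, criterion (6) | 3.25 | 2.61 | 2.37 | 2.26 | 2.15 |

The more capable order ignores linearity and is effective only at low SNR. In the last three columns, only (5) brings the factor below 2. For the word-error probability, the erasure criterion has already grown to about 26 at $a=0.1$, where Theorem 2 gives 4.

## VII. Conclusions

We have bounded the soft-decision gain uniformly over binary linear codes. For equivocations, thresholds and vanishing target error probabilities, the worst-case factor lies between 2 and 2.03, so the 3 dB rule is correct to within 0.07 dB. Over all target word-error probabilities, the worst-case factor lies between 2 and 4. Neither upper bound holds for nonlinear codes.

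We have not closed these two gaps. We conjecture that $P_h(\sqrt2\,a)\le P_s(a)$ for every binary linear code and every $a$, which would make the $[2,1]$ repetition code extremal at every error probability below $1/2$.

## References

[1] I. Sason and S. Shamai, "Performance analysis of linear codes under maximum-likelihood decoding: A tutorial," *Found. Trends Commun. Inf. Theory*, vol. 3, 2006.

[2] X. Ma, J. Liu, and B. Bai, "New techniques for upper-bounding the ML decoding performance of binary linear codes," arXiv:1104.1471, 2011.

[3] D. J. Costello, Jr. and G. D. Forney, Jr., "Channel coding: The road to channel capacity," *Proc. IEEE*, vol. 95, 2007.

[4] A. J. Viterbi and J. K. Omura, *Principles of Digital Communication and Coding*. McGraw-Hill, 1979.

[5] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*. North-Holland, 1977.

[6] Y. Geng, C. Nair, S. Shamai, and Z. Wang, "On broadcast channels with binary inputs and symmetric outputs," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

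[7] J. Hązła, A. Samorodnitsky, and O. Sberlo, "On codes decoding a constant fraction of errors on the BSC," in *Proc. STOC*, 2021.

[8] H. Hassani, S. Kudekar, M. Mondelli, and R. Urbanke, "A sharp Bhattacharyya entropy inequality for binary linear codes," arXiv:2612.21208, 2026.

[9] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.

[10] M. van Dijk, "On a special class of broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[11] M. B. Marcus and G. Pisier, *Random Fourier Series with Applications to Harmonic Analysis*. Princeton Univ. Press, 1981.

[12] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[13] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[14] H. J. Landau and L. A. Shepp, "On the supremum of a Gaussian process," *Sankhyā Ser. A*, vol. 32, 1970.

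[15] J.-P. Tillich and G. Zémor, "The Gaussian isoperimetric inequality and decoding error probabilities for the Gaussian channel," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[16] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, vol. 30, 1975.
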